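# ON THE COST OF SOLVING BI-CRITERION LINEAR PROGRAMS WITHOUT QUASICONCAVITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Geoffrion showed how to maximize an increasing utility $h(f_1(x),f_2(x))$ by maximizing weighted sums of the two criteria, and how to save work when $h$ is quasiconcave. We determine how much can be saved when it is not. The criteria are linear with values in $[0,1]$, the feasible polytope has $r$ inequality constraints, and $h$ is a fixed function of class $C^s$, $s\ge2$, with positive partial derivatives. For almost every such $h$ that is not quasiconcave, and for $r\ge C\log(1/\varepsilon)$, the worst-case number of weighted sums needed for accuracy $\varepsilon$ is
$$\min\{\,r^2\varepsilon^{1/s-1/2},\ \varepsilon^{-1/2}\,\}$$
up to powers of $\log(1/\varepsilon)$. The lower bound holds for all non-quasiconcave $h$ in the class. "Almost every" refers to one random perturbation of $h$, which then serves for all polytopes at once.

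Thus a number of sub-problems polynomial in $r$ and $\log(1/\varepsilon)$ requires quasiconcavity when $s>2$, yet suffices for almost every $h$ when $s=2$. An extension covers any fixed number of criteria when $s=2$. It also shows that the NP-hard quadratic program with one eigenvalue of the wrong sign becomes exactly solvable in polynomial time when the square is replaced by a suitable fixed function, arbitrarily close to it in $C^2$, whose values are supplied by an oracle.

---

This paper concerns the program

$$\underset{x\in X}{\text{Maximize}}\quad h(f_1(x),f_2(x)),\tag{1}$$

in which $X$ is a polytope, $f=(f_1,f_2)$ is affine, and $h$ is increasing. Geoffrion [7] reduced (1) to the sub-problems

$$\underset{x\in X}{\text{Maximize}}\quad \alpha f_1(x)+(1-\alpha)f_2(x),\qquad 0\le\alpha\le1.\tag{$P_\alpha$}$$

By his Theorem 3, if $h$ is quasiconcave then the utility of a solution of $(P_\alpha)$ is quasiconcave in $\alpha$, so that whole ranges of $\alpha$ can be skipped. For other $h$ his algorithms trace the entire tradeoff curve. We fix $h$, let $X$ and $f$ vary, and ask how many sub-problems must really be solved.

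The answer depends on the smoothness of $h$, and greater smoothness makes the problem harder. A small linear program can follow a very smooth indifference curve closely enough to produce a great many near-ties. There are too few small linear programs for any of them to do this with a typical curve of class $C^2$. We first prove the latter fact, and then construct the programs that give the lower bound. A bisection algorithm is next shown to attain this bound up to logarithms. The last section treats running time, exact solutions, and more than two criteria.

### Motivation

Three kinds of results bear on (1) when $h$ is not quasiconcave.

(i) Particular utilities are NP-hard. Pardalos and Vavasis [18] proved this for a square plus a linear term, and Matsui [14] for minimizing a product.

(ii) Approximation is possible at a cost polynomial in $1/\varepsilon$. Vavasis [22] obtained the order $\varepsilon^{-1/2}$ for quadratics with one eigenvalue of the wrong sign. The sandwich method approximates a whole tradeoff curve at the same rate [19], and Mittal and Schulz [16] treat a wide class of monotone utilities. Lower bounds for approximating the whole curve by weighted sums are given in [5].

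(iii) The difficulty may disappear if the feasible region has special structure [9], or if the instance is randomly perturbed, as in the smoothed analysis of Kelner and Nikolova [12]. The instance is there chosen before the perturbation.

These results might suggest that any arc of strictly wrong curvature in an indifference curve makes (1) hard in the worst case. Counting sub-problems, we prove this for utilities of class $C^s$ with $s>2$, and disprove it for $C^2$. In contrast with (iii), the polytope is unrestricted and may be chosen with full knowledge of the perturbed utility. We know of no earlier result of this kind, nor of one relating the exponent of $\varepsilon$ to the smoothness of a fixed utility.

## DEVELOPMENT

Let $K=[0,1]^2$. Fix a real number $s\ge2$ and put $q=\lfloor s\rfloor$. A function is of class $C^s$ if it has continuous derivatives up to order $q$ and, when $s>q$, those of order $q$ satisfy a Hölder condition with exponent $s-q$. Its norm $\|\cdot\|_s$ is the largest of the corresponding sup norms and Hölder constants. A *$C^s$ utility* is a function $h\in C^s(K)$ whose partial derivatives $h_1,h_2$ are positive on $K$.

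An *instance of size $r$*, $r\ge2$, consists of a non-empty bounded polyhedron $X$ and an affine map $f$ with $f[X]\subset K$. Here $X$ is described by at most $r$ inequalities and any number of equations, with arbitrary real coefficients. For the payoff set $Y=f[X]$ we write
$$h^*(Y)=\max_Y h,\qquad Y(\tau)=\{y\in Y:\ h(y)\ge h^*(Y)-\tau\}.$$
A point $x\in X$ is *$\varepsilon$-optimal* if $f(x)\in Y(\varepsilon)$.

A *method* knows $h,f,r,\varepsilon$, but learns about $X$ only by choosing values of $\alpha$ and receiving some optimal solution $x^*(\alpha)$ of $(P_\alpha)$. Other computation is free. Let $N_h(r,\varepsilon)$ be the least number of sub-problems with which a method can guarantee an $\varepsilon$-optimal point on all instances of size $r$.

Distances between payoffs are measured in the maximum norm, and $L$ is a Lipschitz constant of $h$. We write $\operatorname{lg}t=\log(2+t)$. The letters $c,C$ denote positive constants that may depend on $h$ and $s$, but never on the instance or the accuracy.

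To define the perturbation, fix a smooth function $B$ on the line, with $0\le B\le1$, that equals 1 on $[0,1]$ and vanishes outside $(-1,2)$. Let the $\xi_{k\nu}$ be independent exponential random variables of mean 1, and put

$$W(t)=\sum_{k\ge1}a_k\sum_{\nu=0}^{2^k-1}\xi_{k\nu}\,B(2^kt-\nu),\qquad a_k=k^{-3}2^{-sk}.\tag{2}$$

The $k$-th term has norm at most $Ck^{-3}\max_\nu\xi_{k\nu}$, whose expectation is $O(k^{-2})$. Hence (2) converges in $C^s$ with probability one.

A property holds for *almost every* $C^s$ utility if, for each $h_0\in C^s(K)$ and each $\gamma>0$, there is probability zero that

$$h(y)=h_0(y)+\gamma W(y_1)\tag{3}$$

is a utility without the property. This usage follows the idea of prevalence [10]. Taking $\gamma=1,\frac12,\frac13,\dots$ shows that every utility is a $C^s$ limit of utilities with the property. Since failure of quasiconcavity is an open condition, the same is true within the non-quasiconcave utilities.

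Put
$$\Phi_s(r,\varepsilon)=\min\{r^2\varepsilon^{1/s-1/2},\ \varepsilon^{-1/2}\}.$$

**Theorem 1:** For almost every $C^s$ utility $h$ there is a constant $C$ such that, for all $r\ge2$ and $0<\varepsilon\le\frac12$,
$$N_h(r,\varepsilon)\le C\,\Phi_s(r,\varepsilon)\log^5(1/\varepsilon).$$

**Theorem 2:** For every $C^s$ utility $h$ that is not quasiconcave there are constants $c,C$ such that, for all sufficiently small $\varepsilon$ and all $r\ge C\log(1/\varepsilon)$,
$$N_h(r,\varepsilon)\ge c\,\Phi_s(r,\varepsilon)/\log^2(1/\varepsilon).$$
The same bound holds for randomized methods that succeed with probability at least $2/3$, even if each sub-problem may maximize $g(f(x))$ over $X$ for any continuous quasiconcave function $g$ on $K$.

Some cases deserve notice before the proofs. For $s=2$, about $r^2$ sub-problems are necessary and almost always sufficient, the accuracy entering only through logarithms. For $s=3$ and $r$ of order $\log(1/\varepsilon)$, the figure is about $\varepsilon^{-1/6}$. The last sentence of Theorem 2 shows that nothing is gained from continuous concave changes of scale in the sub-problem, such as those considered in [7].

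### Isolating the near-optimal payoffs

Call $h$ *$s$-isolating* if there is a constant $C$ such that, for all $r$, all instances of size $r$ and all $\tau>0$, the set $Y(\tau)$ can be covered by

$$Cr^2\operatorname{lg}(r/\tau)\quad\text{sets of diameter at most}\quad C\big(\tau\operatorname{lg}^3(1/\tau)\big)^{1/s}.\tag{4}$$

Toward Theorem 1, we show that almost every utility has this property. The first lemma is a rounding argument of the kind used by Rothvoß [20] and by Fiorini, Rothvoß and Tiwary [6]. For later use we allow any fixed number $p$ of criteria with values in $[0,1]$.

**Lemma 1:** For $0<\tau\le1$ there is a family of at most $\exp(Cr^2\operatorname{lg}(r/\tau))$ payoff sets such that the payoff set of every instance of size $r$ is within Hausdorff distance $\tau$ of one of them.

**Proof:** Let $d\le r$ be the dimension of $X$. By John's theorem [11], its affine hull has coordinates in which $X$ contains the Euclidean unit ball and lies in the concentric ball of radius $d$. In these coordinates
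$$X=\{x:\ v_i\cdot x\le1,\ i=1,\dots,r\},\qquad f_l(x)=e_l+c_l\cdot x,$$
where some $v_i$ may vanish. There are at most $r^2+p(r+1)$ coefficients, all in $[-1,1]$. Each $x\in X$ satisfies $\sum|x_j|\le r^2$ and $|c_l\cdot x|\le1$.

Suppose a second instance $(X',f')$ in this form has the same $d$, and coefficients within $\delta$ of these. If $x\in X$, then $x'=x/(1+r^2\delta)$ lies in $X'$, and
$$|f_l(x)-f'_l(x')|\le|f_l(x)-f_l(x')|+|f_l(x')-f_l'(x')|\le3r^2\delta.$$
The same holds with the instances exchanged. Take $\delta=\tau/(3r^2)$. For each $d$, divide the coefficient space into cubes of side $\delta$, and choose one instance from each cube that contains any. ∎

The next lemma is essentially Lemma 2.2 of Miller, Peng, Vladu and Xu [15]. The use of noise to separate an optimum from its competitors is familiar from Beier and Vöcking [3].

**Lemma 2:** Let $m_1,\dots,m_n$ be real numbers, $\xi_1,\dots,\xi_n$ independent exponential variables of mean 1, and $b$ a positive integer. The probability that more than $b$ of the numbers $m_i+\xi_i$ are within 1 of the largest is at most $(1-1/e)^b$.

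**Proof:** We may assume $n>b$. Condition on the set of indices of the $b$ largest numbers and on the values of all the others, the greatest of which we call $T$. Each of the $b$ numbers, being conditioned only to exceed $T$, independently exceeds $T+1$ with probability at least $1/e$. In the event considered, none of them does. ∎

**Lemma 3:** If $h_0\in C^s(K)$ and $\partial h_0/\partial y_2>0$ on $K$, then the function (3) is $s$-isolating with probability one.

**Proof:** The *strips of level $k$* are the sets $\{y:\ \nu\le2^ky_1\le\nu+1\}$, $0\le\nu<2^k$. Fix a payoff set $Y$, a level $k$, and a parity for $\nu$. Condition on all the variables except the $\xi_{k\nu}$ of that level and parity.

The bump $B(2^ky_1-\nu)$ equals 1 on its own strip and vanishes on the other strips of the same parity. If strip $\nu$ meets $Y$, the maximum of $h$ on the intersection therefore has the form $\gamma a_k(m_\nu+\xi_{k\nu})$, with $m_\nu$ fixed. Apply Lemma 2 to both parities. The probability that $Y(\gamma a_k)$ meets more than $2b$ strips of level $k$ is at most $2(1-1/e)^b$.

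Now let $Y$ range over the family of Lemma 1 for size $r$ and distance $\tau_k=a_k/k$. Take $b=\lceil C'r^2(k+\log r)\rceil$ with $C'$ large. The probability that any member violates the bound $2b$ is then at most $r^{-2}2^{-k}$. By the Borel–Cantelli lemma there is almost surely a $k_0$ such that no violation occurs for any $k\ge k_0$ and any $r$. Fix such an $h$, and increase $k_0$ so that $k_0\ge4L/\gamma$.

Let $Y$ be any payoff set of size $r$, let $k\ge k_0$, and let $Y'$ be a member of the family within $\tau_k$ of $Y$. A point of $Y(\gamma a_k/2)$ is within $\tau_k$ of a point $y'\in Y'$, and
$$h(y')\ge h^*(Y')-\gamma a_k/2-2L\tau_k\ge h^*(Y')-\gamma a_k.$$
Since $\tau_k\le2^{-k}$, the set $Y(\gamma a_k/2)$ is covered by $2b$ vertical strips of width $3\cdot2^{-k}$.

Given $\tau\le\gamma a_{k_0}/2$, use the largest $k$ with $\gamma a_k/2\ge\tau$. Then $k\le C\operatorname{lg}(1/\tau)$, and $\gamma a_{k+1}/2<\tau$ gives $2^{-k}\le C(\tau\operatorname{lg}^3(1/\tau))^{1/s}$. Because $h_2\ge c$, two points of $Y(\tau)$ in the same strip have second coordinates within $C(2^{-k}+\tau)\le C2^{-k}$. This proves (4). For larger $\tau$, the single set $K$ suffices. ∎

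The proof of Theorem 1 is completed in the next section, where an algorithm makes use of (4).

### The case in which $h$ is not quasiconcave

The remainder of this section proves Theorem 2. Put $\eta=4^{-s-1}$.

**Lemma 4:** Let $h$ be a $C^s$ utility that is not quasiconcave. There are an invertible affine map $A$ taking $[0,1]\times[0,2]$ into the interior of $K$, a function $\psi$ on $[0,1]$ with $\psi(0)=\psi'(0)=0$ and $\|\psi-u^2\|_s\le\eta$, and numbers $h^\circ$ and $c_1>0$, such that
$$h(A(u,\psi(u)))=h^\circ,\qquad h(A(u,w))\le h^\circ-c_1(w-\psi(u))\quad\text{for }\psi(u)\le w\le2.$$

**Proof:** A non-empty level set $\{h=t\}$ in the open square is the graph of a decreasing $C^s$ function $\chi$ on the interval
$$(a,b)=\{y_1\in(0,1):\ h(y_1,0)<t<h(y_1,1)\}.$$
If $b<1$, then $\chi(b-)=0$, and we extend $\chi$ by zero to $(a,1)$. Within the open square, $\{h\ge t\}$ is the epigraph of this function, and is convex if $\chi''\ge0$ on $(a,b)$. If that held at all levels, $h$ would be quasiconcave on the open square, and by continuity on $K$.

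Hence some level $h^\circ$ has a point $t_0$ with $\chi''(t_0)=-2\kappa<0$. Define
$$A(u,w)=\big(t_0+\rho u,\ \chi(t_0)+\rho\chi'(t_0)u-\kappa\rho^2w\big),$$
$$\psi(u)=\big(\chi(t_0)+\rho\chi'(t_0)u-\chi(t_0+\rho u)\big)/(\kappa\rho^2).$$
As $\rho\to0$, $\psi''\to2$ uniformly. When $s>2$, the higher derivatives and the Hölder constant that enter the norm are bounded by multiples of positive powers of $\rho$. A small $\rho$ therefore gives the assertions about $A$ and $\psi$. The inequality follows from $h_2\ge c$. ∎

In particular $1\le\psi''\le3$ and $0\le\psi\le1+\eta$. We need a small linear program that follows the graph of $\psi$ over as great a length as possible. The next lemma does this for polynomials.

Let $|P|$ be the sum of the absolute values of the coefficients of a polynomial $P(t)$. A *functional* $\Lambda$ is a linear functional on the polynomials of degree at most $q$, represented by the variables $\Lambda(1),\Lambda(t),\dots,\Lambda(t^q)$.

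Polyhedral approximations of logarithmic size originate with Ben-Tal and Nemirovski [4]. We use the sawtooth approximation of the square [23, 2], together with a factorization of the tangent remainder like that of Scheiderer [21].

**Lemma 5:** For $0<\zeta\le\frac14$ there is a homogeneous system of $O(\log(1/\zeta))$ linear inequalities, in a functional $\Lambda$ and auxiliary variables, with these properties.

A. Evaluation at any point of $[0,1]$ extends to a solution.

B. In every solution, all variables lie between 0 and $\Lambda(1)$.

C. If $\Lambda$ belongs to a solution, $\Lambda(1)=1$, $\deg P\le q$ and $|P-t^2|\le1/q^2$, then $\Lambda(P)\ge P(\Lambda(t))-\zeta/2$.

**Proof:** Let $m$ be the least integer with $4^{-m}\le\zeta/4$. Let $\mathcal C$ be the cone of triples $(z_0,z_1,z_2)$ for which there are numbers $g_0=z_1,g_1,\dots,g_m$ satisfying
$$0\le g_j\le2\min\{g_{j-1},\,z_0-g_{j-1}\}\quad(1\le j\le m),\qquad z_2\ge z_1-\sum_{j=1}^m4^{-j}g_j-4^{-m}z_0.$$
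All the $g_j$ lie in $[0,z_0]$. Suppose $z_0=1$, and put $E_j=g_j(1-g_j)$ and
$$F_j=(2g_{j-1}-g_j)(2-2g_{j-1}-g_j)\ge0.$$
Expansion gives $4E_{j-1}=g_j+F_j+E_j$, whence
$$z_1-\sum_{j=1}^m4^{-j}g_j=z_1^2+\sum_{j=1}^m4^{-j}F_j+4^{-m}E_m.$$
Taking each $g_j$ in turn as large as possible makes every $F_j$ vanish, so $(1,t,t^2)\in\mathcal C$ for $t\in[0,1]$. The identity also gives $z_2\ge z_1^2-4^{-m}$. By homogeneity, and directly when $z_0=0$,

$$z_2-2az_1+a^2z_0\ge-4^{-m}z_0\quad\text{on }\mathcal C,\text{ for all real }a.\tag{5}$$

Call the polynomials $t^l$ and $1-t^l$, $0\le l\le q-2$, *weights*. The system consists of $0\le\Lambda(t^l)\le\Lambda(1)$ for $l\le q$, and
$$(\Lambda(\omega),\Lambda(\omega t),\Lambda(\omega t^2))\in\mathcal C\quad\text{for each weight }\omega.$$
Parts A and B follow at once.

For C, put $a=\Lambda(t)\in[0,1]$. From the identity
$$t^k-a^k-ka^{k-1}(t-a)=(t-a)^2\sum_{l=0}^{k-2}(k-1-l)a^{k-2-l}t^l$$
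we obtain
$$P(t)-P(a)-P'(a)(t-a)=(t-a)^2\Big(1+\sum_{l=0}^{q-2}c_lt^l\Big),\qquad\sum|c_l|\le\tfrac12.$$
When $c_l<0$, write $c_lt^l=|c_l|(1-t^l)-|c_l|$. The last factor then becomes a non-negative combination of weights, with coefficients of sum at most 2. By (5), $\Lambda(\omega(t-a)^2)\ge-4^{-m}$ for each weight. Hence $\Lambda(P)-P(a)\ge-2\cdot4^{-m}\ge-\zeta/2$. ∎

One Taylor polynomial follows $\psi$ to accuracy $\zeta$ over a length of about $\zeta^{1/s}$. We now combine $n^2$ such polynomials at the price of $n$. The construction adds together the constraints of a disjunctive formulation [1]. Sharing constraints among well-separated arcs is the idea behind the square-root bounds on extension complexity of Kwan, Sauermann and Zhao [13], who build on work of Shitov.

**Lemma 6:** Let $\psi$ be as in Lemma 4, let $0<\zeta\le\frac14$, and let $n$ be a positive integer with $10n^2\zeta^{1/s}\le1$. Put $\Delta=n\zeta^{1/s}$ and $u_i=10(i-1)\Delta$, and call the intervals $[u_i,u_i+\Delta]$, $1\le i\le n$, *blocks*. There is a linear system with $O(n\log(1/\zeta))$ inequalities, in $u$, $w$ and auxiliary variables, with these properties.

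A. Every pair $(u,w)$ with $u$ in a block and $w\ge\psi(u)$ extends to a solution.

B. Every solution has $0\le u\le1$ and $w\ge\psi(u)-\zeta$.

C. The solutions with $w\le2$ form a bounded set.

**Proof:** Define $\psi_i$ on $[0,1]$ by

$$\psi(u_i+\Delta t)=\psi(u_i)+\Delta\psi'(u_i)t+\Delta^2\psi_i(t).\tag{6}$$

Then $1\le\psi_i''\le3$, $0\le\psi_i'\le3$ and $0\le\psi_i\le2$. The derivatives of $\psi_i-t^2$ of orders 0 to $q$ are bounded by $\eta$. For $1\le j\le n$, let $P_{ij}$ be the Taylor polynomial of degree $q$ of $\psi_i$ at $j/n$. Then

$$|P_{ij}-t^2|\le\eta\sum_l2^l/l!\le8\eta\le1/q^2,\tag{7}$$

and Taylor's theorem gives, for $t\in[0,1]$,

$$-\eta\Delta^{s-2}|t-j/n|^s\le\psi_i(t)-P_{ij}(t)\le\eta\Delta^{s-2}|t-j/n|^s.\tag{8}$$

Put $J_k=[(k-1)/n,\,k/n]$ and $d_{kj}=(|k-j|+1)/n$, so that $|t-j/n|\le d_{kj}$ on $J_k$.

The variables include a number $v$ and functionals $\Lambda_1,\dots,\Lambda_n,\Gamma_1,\dots,\Gamma_n$. Write $\mu_k=\Lambda_k(1)$, $\lambda_i=\Gamma_i(1)$ and $\Lambda=\sum_k\Lambda_k$. We require that

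- each $\Lambda_k$ satisfy its own copy of the system of Lemma 5, and $\Lambda_k(t)\in\mu_kJ_k$;
- $0\le\Gamma_i(t^l)\le\lambda_i$ for all $i$ and all $l\le q$;
- $\sum_i\Gamma_i=\Lambda$ and $\Lambda(1)=1$.

With $R_j=\eta\Delta^{s-2}\sum_k\mu_kd_{kj}^s$, we also require

$$v\ge\sum_i\Gamma_i(P_{ij})-R_j,\qquad j=1,\dots,n,\tag{9}$$

$$u=\sum_i\big(\lambda_iu_i+\Delta\Gamma_i(t)\big),\qquad w=\sum_i\big(\lambda_i\psi(u_i)+\Delta\psi'(u_i)\Gamma_i(t)\big)+\Delta^2v.\tag{10}$$

The number of inequalities is as stated. All variables other than $u,v,w$ lie in $[0,1]$, so C follows from (9) and (10).

To prove A, let $u=u_i+\Delta t$ with $t\in J_k$. Take $\Gamma_i$ and $\Lambda_k$ to be evaluation at $t$, and all other functionals zero. By (8), every $v\ge\psi_i(t)$ satisfies (9). Now use (6).

To prove B, consider any solution. Write $\Lambda_k(t)=\mu_kt_k$ with $t_k\in J_k$, and put
$$\bar t=\Lambda(t)=\sum_k\mu_kt_k,\qquad S=\sum_k\mu_k(t_k-\bar t)^2.$$
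Choose $j$ with $\bar t\in J_j$. Then $d_{kj}\le|t_k-\bar t|+2/n$, so $d_{kj}^s\le2^s(t_k-\bar t)^2+4^sn^{-s}$. Since $\Delta\le1$ and $\Delta^sn^{-s}=\zeta$,
$$R_j\le S/4+\zeta/(4\Delta^2).$$
For any $i$, the bound $\psi_i''\ge1$ gives $\sum_k\mu_k\psi_i(t_k)\ge\psi_i(\bar t)+S/2$. Apply Lemma 5C to each $\Lambda_k/\mu_k$ with $\mu_k>0$, the other $\Lambda_k$ being zero, and then apply (8). This yields

$$\Lambda(P_{ij})-R_j\ \ge\ \sum_k\mu_k\psi_i(t_k)-2R_j-\zeta/2\ \ge\ \psi_i(\bar t)-\zeta/\Delta^2.\tag{11}$$

Now choose $i$ so that $u_i$ is nearest to $u$, and put $\sigma=1-\lambda_i$. By (7),
$$\sum_l\Gamma_l(P_{lj})=\Lambda(P_{ij})+\sum_{l\ne i}\Gamma_l(P_{lj}-P_{ij})\ge\Lambda(P_{ij})-\sigma.$$
Write $\Gamma_l(t)=\lambda_lb_l$ with $b_l\in[0,1]$. Since $\bar t=\sum_l\lambda_lb_l$, we have $|\bar t-b_i|\le\sigma$, and therefore
$$\psi_i(\bar t)\ge\psi_i(b_i)-3\sigma\ge\sum_l\lambda_l\psi_l(b_l)-5\sigma.$$
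Together with (9) and (11), these inequalities give
$$v\ge\sum_l\lambda_l\psi_l(b_l)-6\sigma-\zeta/\Delta^2.$$

Put $U_l=u_l+\Delta b_l\in[0,1]$. By (10), $u=\sum_l\lambda_lU_l\in[0,1]$. By (6), (10) and $\psi''\ge1$,
$$w\ge\sum_l\lambda_l\psi(U_l)-6\sigma\Delta^2-\zeta\ge\psi(u)+\tfrac12\sum_l\lambda_l(U_l-u)^2-6\sigma\Delta^2-\zeta.$$
For $l\ne i$ we have $|u_l-u|\ge5\Delta$, so $|U_l-u|\ge4\Delta$. Thus $\frac12\sum_l\lambda_l(U_l-u)^2\ge8\sigma\Delta^2$, which proves B. ∎

It remains to hide a better payoff next to this polytope, in the usual manner of oracle lower bounds.

**Proof of Theorem 2:** Put $\zeta=2\varepsilon/c_1$. Let $n$ be the largest integer for which Lemma 6 applies and uses at most $r-3$ inequalities. Under the hypotheses, $n\ge4$ and

$$n\ge c\min\{r/\log(1/\varepsilon),\ \varepsilon^{-1/(2s)}\}.\tag{12}$$

Add the inequality $w+2\zeta\le2$ to obtain a polytope $X_0$. Let $Y_0$ be its image under $f_0=A(u,w+2\zeta)$. By Lemmas 4 and 6B, $Y_0$ lies in the interior of $K$, and

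$$h\le h^\circ-2\varepsilon\quad\text{on }Y_0.\tag{13}$$

We have $\Delta\ge4\sqrt\zeta$. From each block cut $\lfloor\Delta/(4\sqrt\zeta)\rfloor$ non-overlapping intervals of length $4\sqrt\zeta$. Let $Z$ consist of the points $A(u,\psi(u))$, where $u$ is the midpoint of one of these intervals. Each point of $Z$ has utility $h^\circ$, and

$$|Z|\ge n\Delta/(8\sqrt\zeta)=n^2\zeta^{1/s-1/2}/8.\tag{14}$$

*The segment joining any two points of $Z$ meets $Y_0$.* Indeed, let $u<u'$ be the two midpoints, and put $\bar u=u+2\sqrt\zeta$, which lies in a block. At $\bar u$, the chord of $\psi$ exceeds $\psi(\bar u)$ by at least $\frac12(\bar u-u)(u'-\bar u)\ge2\zeta$, and its height is at most 2. Lemma 6A gives the claim.

Write $f_0(x)=Fx+e$. For $z\in K$, define
$$X_z=\{(x,\pi,y):\ 0\le\pi\le1,\ \ x\in(1-\pi)X_0,\ \ y=Fx+(1-\pi)e+\pi z\},$$
with the two coordinates of $y$ as criteria. Since $X_0$ is bounded, the condition on $x$ is obtained by multiplying the right-hand sides of its constraints by $1-\pi$. Thus $X_z$ is an instance of size $r$, and its payoff set is the convex hull of $Y_0$ and $z$. The face $\pi=0$ does not depend on $z$.

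Fix $z_0\in Y_0$. On $X_{z_0}$, answer each sub-problem with a fixed optimal solution in the face $\pi=0$. On $X_z$, $z\in Z$, give the same answer whenever it is optimal there.

For a given $g$, this answer fails to be optimal for at most one $z\in Z$. To see this, let $G$ be the set of interior points of $K$ at which $g>\max_{Y_0}g$. It is open, convex and disjoint from $Y_0$, and failure for $z$ means that the payoff set of $X_z$ meets it. If $G$ is non-empty, some affine function is non-positive on $Y_0$ and positive on $G$. Failure for $z$ forces this function to be positive at $z$. By the claim above, it cannot be positive at two points of $Z$.

Consider a method that solves at most $Q$ sub-problems. For each outcome of its random choices, its run on $X_z$ differs from its run on $X_{z_0}$ for at most $Q$ points $z\in Z$. On $X_{z_0}$ its output has payoff in $Y_0$ with probability at least $2/3$. By (13), such an output is not $\varepsilon$-optimal in any $X_z$ with $z\in Z$. The probability of success, averaged over $Z$, is therefore at most $1/3+Q/|Z|$. Hence $Q\ge|Z|/3$, and (12) and (14) complete the proof. ∎

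## AN EXEMPLARY ALGORITHM

The bound of Theorem 1 is attained by the sandwich method with bisection of the weight (cf. [19]), refined only where the utility may be greatest. The algorithm needs no knowledge of $r$, $s$ or the constant in (4). Bounding such a search by covering numbers of near-optimal sets is a standard technique (see, e.g., Munos [17]).

Write $y(\alpha)=f(x^*(\alpha))$, $n_\alpha=(\alpha,1-\alpha)$ and $d_\alpha=(1-\alpha,-\alpha)$. For an interval $I=[\alpha,\beta]$, the supporting lines of $Y$ with normals $n_\alpha$ and $n_\beta$ meet at the point
$$z=y(\alpha)+\sigma d_\alpha=y(\beta)-\sigma'd_\beta,$$
where
$$\sigma=\frac{n_\beta\cdot(y(\beta)-y(\alpha))}{\beta-\alpha}\ge0,\qquad\sigma'=\frac{n_\alpha\cdot(y(\alpha)-y(\beta))}{\beta-\alpha}\ge0.$$
In particular $y_1(\alpha)$ is non-decreasing and $y_2(\alpha)$ is non-increasing, as in Lemma 6 of [7].

The *chord* of $I$ is the segment from $y(\alpha)$ to $y(\beta)$. Its *roof* is the broken line from $y(\alpha)$ through $z$ to $y(\beta)$. Both lie in the rectangle with opposite corners $y(\alpha)$ and $y(\beta)$, whose width and height add up to $\ell=\sigma+\sigma'$. Let $V(I)$ and $U(I)$ be the maxima of $h$ on the chord and on the roof, respectively.

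**Algorithm 1**

Step 1. Solve $(P_0)$ and $(P_1)$. Begin with the partition consisting of $[0,1]$ alone.

Step 2. Select an interval $I=[\alpha,\beta]$ of the partition with the largest $U(I)$. If $U(I)\le V(I)+\varepsilon$, stop, and return a convex combination of $x^*(\alpha)$ and $x^*(\beta)$ that attains $V(I)$.

Step 3. Otherwise solve the sub-problem at the midpoint of $I$, replace $I$ by its two halves, and go to Step 2.

**Lemma 7:** Let $h$ be a $C^2$ utility, and put $M=h_1/(h_1+h_2)$. Every selected interval satisfies $U(I)\ge h^*(Y)$. Every bisected interval satisfies

$$\varepsilon<U(I)-V(I)\le L\ell(\beta-\alpha),\tag{15}$$

and its roof contains a point $z^*$ with $\alpha\le M(z^*)\le\beta$.

**Proof:** The roofs of the partition form a broken line from $y(0)$ to $y(1)$. Let $y\in Y$. If $y_1\le y_1(0)$, then $y\le y(0)$. Otherwise consider the first point of the broken line with first coordinate $y_1$. It lies on a supporting line with normal $n_\alpha$, $\alpha<1$, and so its second coordinate is at least $y_2$. Since $h$ is increasing, the first assertion follows.

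On a bisected interval the roof differs from the chord, so $\sigma,\sigma'>0$. The point
$$z-(\sigma\sigma'/\ell)(\beta-\alpha)(1,1)=y(\alpha)+(\sigma/\ell)(y(\beta)-y(\alpha))$$
lies on the chord. Hence the whole roof is within $\ell(\beta-\alpha)$ of the chord, which gives (15).

Let $z^*$ maximize $h$ on the roof. It is not an endpoint, since $U(I)>V(I)$. The derivative of $h$ in the direction $d_\alpha$ is $(h_1+h_2)(M-\alpha)$. Thus $M(z^*)=\alpha$ if $z^*$ is interior to the first leg, $M(z^*)=\beta$ if it is interior to the second, and $\alpha\le M(z^*)\le\beta$ if $z^*=z$. ∎

**Proof of Theorem 1:** By Lemma 3 it suffices to treat an $s$-isolating utility. Lemma 7 shows that the output is $\varepsilon$-optimal, so we need only count the bisected intervals.

Define the *extent* of $I$ as $\ell+\beta-\alpha$. By (15) and $\ell\le2$, a bisected interval has length greater than $\varepsilon/(2L)$, and extent between $\sqrt{\varepsilon/L}$ and 3. Group these intervals by their length, which is a power of 2, and by the power $\delta$ of 2 for which the extent lies in $[\delta,2\delta)$. There are $O(\log^2(1/\varepsilon))$ groups. Intervals of one group do not overlap, and $\delta\ge c\sqrt\varepsilon$.

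Fix a group. For each of its intervals let $y^I$ maximize $h$ on the chord. By Lemma 7, $y^I\in Y(4L\delta^2)$.

Consider the intervals of the group whose points $y^I$ lie in a given set of diameter $D$. The points $y(\alpha)$, $y(\beta)$ and $z^*$ are within $2\delta$ of $y^I$. Also $\alpha$ and $\beta$ are within $2\delta$ of $M(z^*)$, and $M$ is Lipschitz. Hence the triples $(\alpha,y_1(\alpha),y_2(\alpha))$ belonging to all endpoints of these intervals lie in a cube of side $C(D+\delta)$. Each coordinate is monotone in $\alpha$, so the extents have sum at most $3C(D+\delta)$. The number of these intervals is therefore $O(1+D/\delta)$.

Taking the set to be $K$ shows that the group has $O(\varepsilon^{-1/2})$ members. This proves the theorem when $r^2\varepsilon^{1/s}\ge1$.

Otherwise $r<1/\varepsilon$, and we use the cover (4) with $\tau=4L\delta^2$. It has $O(r^2\log(1/\varepsilon))$ sets, and for each of them
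$$1+D/\delta\le1+C\delta^{2/s-1}\log^{3/s}(1/\varepsilon)\le C\varepsilon^{1/s-1/2}\log^{3/2}(1/\varepsilon).$$
Multiplying by the number of sets and the number of groups gives the result. ∎

## EXTENSIONS

So far only sub-problems have been counted. We now take $s=2$ and count all the work, allowing any fixed number $p$ of criteria and dropping monotonicity. Instances have rational data and $f[X]\subset[0,1]^p$. The function $h$ is supplied by an oracle that returns its value at a rational point to any requested number of binary places.

Define $W_p$ on $[0,1]^p$ by (2), with $\nu$ ranging over $\{0,\dots,2^k-1\}^p$ and with the bumps $\prod_lB(2^ky_l-\nu_l)$. The series converges in $C^2$ as before. The definition of an isolating function is unchanged.

**Lemma 3A:** For any $h_0\in C^2([0,1]^p)$ and $\gamma>0$, the function $h_0+\gamma W_p$ is 2-isolating with probability one.

**Proof:** In the proof of Lemma 3, replace the strips by the dyadic cubes of side $2^{-k}$, and the two parities by the $2^p$ parity classes of $\nu$. Each bump again equals 1 on its own cube and vanishes on the other cubes of its class. The same argument covers $Y(\gamma a_k/2)$ by $2^pb$ cubes of side $3\cdot2^{-k}$. These already have the required diameter, so the final appeal to $h_2\ge c$ is not needed. ∎

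For a dyadic cube $Q$ of side $2^{-k}$, evaluate $h$ to within $4^{-k}$ at one corner and at its $p$ neighboring corners. Let $g_Q$ be the affine function taking these values. By Taylor's theorem there is an integer $H$, depending only on $h$, such that $|g_Q-h|\le H4^{-k}$ on $Q$.

**Algorithm 2**

Step 1. Put $k=0$, and let the list consist of the unit cube.

Step 2. For each listed cube $Q$, maximize $g_Q(f(x))$ subject to $x\in X$ and $f(x)\in Q$. Delete the cubes for which this linear program is infeasible. Let $v$ be the largest optimal value.

Step 3. If $2H4^{-k}\le\varepsilon$, stop, and return a solution attaining $v$. Otherwise delete the cubes of value less than $v-2H4^{-k}$, divide each remaining cube into $2^p$ equal cubes, increase $k$ by 1, and go to Step 2.

**Theorem 3:** Let $s=2$, and let $h$ be the random function of Lemma 3 or of Lemma 3A. With probability one the following hold, given an oracle for $h$.

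A. On every instance, Algorithm 2 finds an $\varepsilon$-optimal point in time polynomial in the length of the input and in $\log(1/\varepsilon)$.

B. If $h$ is convex, an exactly optimal vertex of every instance can be found in time polynomial in the length of the input.

**Proof:** At level $k$, every value is at most $h^*(Y)+H4^{-k}$. A cube containing an optimal payoff has value at least $h^*(Y)-H4^{-k}$, and so is never deleted. It follows that the output is $\varepsilon$-optimal.

A cube that survives Step 3 has value at least $h^*(Y)-3H4^{-k}$, and hence meets $Y(4H4^{-k})$. By (4), there are at most $Cr^2\operatorname{lg}(r4^k)(k+1)^{3p/2}$ such cubes. There are $O(\log(1/\varepsilon))$ levels, and every linear program has polynomial length. This proves A.

For B, say that a point of $[0,1]^p$ has *height* at most $b$ if its coordinates are fractions with denominators at most $2^b$. We claim that almost surely there is a constant $C$ such that, for all $b\ge1$,

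$$|h(y)-h(y')|\ge2^{-Cb}\quad\text{for all distinct }y,y'\text{ of height at most }b.\tag{16}$$

There are at most $2^{6pb}$ such pairs, and unequal coordinates differ by at least $4^{-b}$. Suppose $y$ and $y'$ differ in a coordinate on which the perturbation depends. Some bump of level $k=2b+1$ then equals 1 at $y$ and 0 at $y'$. Conditioning on the coefficients of all other bumps gives
$$\Pr\big\{|h(y)-h(y')|\le\gamma a_k2^{-7pb}\big\}\le2^{1-7pb}.$$
The sum over all such pairs and all $b$ is finite, so (16) holds for these pairs when $b$ is large. Other pairs occur only in the setting of Lemma 3, with $y_1=y_1'$, and there $|h(y)-h(y')|\ge c4^{-b}$. Smaller values of $b$ are covered by increasing $C$.

The payoffs of the vertices of $X$ have height at most some $b$ polynomial in the length of the input. Run Algorithm 2 with $\varepsilon=2^{-Cb}/3$, taking $C$ to be an integer. A rational point of a rational polytope can be written as a convex combination of vertices in polynomial time [8, Th. 6.5.11]; do this for the output. Since $h$ is convex, one of the vertices obtained is $\varepsilon$-optimal, and the optimum is itself attained at a vertex. By (16), the $\varepsilon$-optimal vertex is optimal. Evaluating $h$ to within $\varepsilon$ at the payoffs of these vertices identifies an optimal one. ∎

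As an example, consider

$$\underset{x\in X}{\text{Maximize}}\quad\varphi(f_1(x))+f_2(x),\qquad f[X]\subset K.\tag{17}$$

Pardalos and Vavasis [18] proved that maximizing $(c\cdot x)^2+d\cdot x$ over a polytope is NP-hard. For a sufficiently large integer $T$, of polynomial length, the criteria
$$f_1=\frac{c\cdot x+T}{2T},\qquad f_2=\frac12+\frac{d\cdot x}{4T^2}-\frac{c\cdot x}{T}$$
take values in $[0,1]$, and $f_1^2+f_1+f_2=\frac54+\big((c\cdot x)^2+d\cdot x\big)/(4T^2)$. So (17) is NP-hard for $\varphi(t)=t^2+t$. Now apply Theorem 3B to $\varphi=t^2+t+\gamma W$ for $\gamma=1,\frac12,\frac13,\dots$, noting that $\varphi$ is convex once $\gamma$ is small. We obtain

**Corollary 3.1:** Arbitrarily close to $t^2+t$ in $C^2[0,1]$ there is an increasing, strongly convex function $\varphi$ for which every rational instance of (17) can be solved exactly in polynomial time, given an oracle for $\varphi$.

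This gives no fast algorithm for the quadratic itself, since $\varphi$ is fixed and differs from it by a fixed amount. Nor do we exhibit an efficiently computable $\varphi$ with this property: our examples are random. Theorem 2 shows that, for methods confined to the sub-problems $(P_\alpha)$, no such example can have a Hölder continuous second derivative.
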